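\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\UB}{\mathrm{UB}}
\newcommand{\PM}{\mathrm{P}}
\newcommand{\E}{\mathcal{E}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\ov}{ov}

\title{Beyond Pairwise-Idealness:\\ Ideal Formulations for Packing Three or More Rectangles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fravel and Hildebrand gave a computer-aided proof that the refined unary Mixed-Binary Linear Program (MBLP) for rectangle packing with clearances is ideal for two objects. We extend idealness to more objects while keeping the same binary variables. For three objects we give an explicit ideal formulation with 24 auxiliary continuous variables and 92 constraints. The same method handles four objects. For $N$ objects, all non-overlap conditions that involve one of $\tau$ chosen objects have a joint ideal formulation of size $N^{O(\tau)}$. This is optimal, up to the constant in the exponent, whenever $\tau\le N^{1-\epsilon}$. Finally, a subgraph-closed family of conflict graphs has ideal formulations of polynomial size exactly when it excludes a path. All proofs are analytic.
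\end{abstract}

\noindent\textbf{Keywords:} Integer Programming, Rectangle Packing, Disjunction, Ideal Formulation, Extension Complexity.

\section{Introduction}
An ideal formulation has the strongest continuous relaxation that its variables allow: no extreme point is fractional. A hard problem rarely has a small one, so modelers look for substructures that do. The larger the substructure, the more of the problem the relaxation captures.

In rectangle packing, the customary substructure is one pair of objects. A pair cannot express that an object in the middle of a row needs room on both sides. In this paper we construct ideal formulations for larger substructures and prove lower bounds on their size.

\subsection{Literature}
Balas~\cite{Balas} obtains the convex hull of any disjunction by copying the continuous variables once per term. Sherali et al.~\cite{SFM} use partial convex hulls in facility layout, and Meller et al.~\cite{MCS} introduce sequence-pair inequalities on triples of objects. Lee and Bernal Neira~\cite{LB} apply a reaggregated hull to the disjunctions of strip packing.

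Vielma~\cite{Vielma} studies ideal formulations without copies through embeddings. Qu and Lee~\cite{QL} show that optimal big-$M$ lifting gives the hull of a disjunction in dimension at most two, but not in general. Early et al.~\cite{EKM} study Minkowski sums of polytopes defined by difference constraints. Our lower bounds use the methods of Yannakakis~\cite{Yan} and Fiorini et al.~\cite{FMPTW}, and a theorem of G\"o\"os et al.~\cite{GJW}.

Two papers are closest to ours. Huchette, Dey, and Vielma~\cite{HDV} introduce the refined unary formulation for floor layout and conjecture that it is ideal for two boxes. They also give valid inequalities for several boxes. Fravel and Hildebrand~\cite{FH} adapt the formulation to rectangles of fixed size with clearances. They certify numerically, for data bounded away from degeneracy, that it is ideal for two objects, and they do the same for a two-bit formulation called SB-M. For three or more objects we know of no earlier ideal formulation other than the generic one of Balas.

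\subsection{Disjunctive Model and Conflict Graphs}
We use the notation of~\cite{FH}. In direction $s\in\{x,y\}$, object $k\in\{1,\dots,N\}$ has a center $c_{ks}$ with bounds $\LB_{ks}\le\UB_{ks}$. Object $k$ \emph{precedes} $l$ along $s$ if $c_{ls}-c_{ks}\ge \PM_{kls}$, where $\PM_{kls}>0$ is a given margin. Our constructions work for all such data.

The main case is that of \emph{clearance data}. Here the objects have dimensions $w_{ks}>0$ and clearances $\sigma^\pm_{ks}\ge0$, the region is $W_x\times W_y$, and
\[
\LB_{ks}=\tfrac12w_{ks}+\sigma^-_{ks},\quad
\UB_{ks}=W_s-\tfrac12w_{ks}-\sigma^+_{ks},\quad
\PM_{kls}=\tfrac12w_{ks}+\tfrac12w_{ls}+\max\{\sigma^+_{ks},\sigma^-_{ls}\}.
\]
Substitution shows that clearance data satisfy
\begin{equation}\label{eq:data}
\LB_{ks}+\PM_{kls}\ge\LB_{ls},\qquad
\UB_{ls}-\PM_{kls}\le\UB_{ks},\qquad
\PM_{kls}+\PM_{lms}>\PM_{kms}.
\end{equation}
In examples we write $\ell_k=c_{kx}-\frac12w_{kx}$ for the left edge of object $k$.

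A substructure is specified by a \emph{conflict graph} $G$ on the objects, whose edges are the pairs that must not overlap. Each edge $ij$ has four binary indicators. Let $\E(G)$ be the set of all $(\mathbf c,\boldsymbol\delta)$, with $\boldsymbol\delta$ binary, such that for all objects, directions, and edges (in both orientations)
\begin{subequations}
\begin{gather}
\LB_{ks}\le c_{ks}\le\UB_{ks},\label{E:a}\\
\delta_{kls}=1\ \Rightarrow\ c_{ls}-c_{ks}\ge\PM_{kls},\qquad
\delta_{kls}=0\ \Rightarrow\ c_{ls}-c_{ks}\le\PM_{kls},\label{E:b}\\
\delta_{ijx}+\delta_{jix}+\delta_{ijy}+\delta_{jiy}\ge1.\label{E:c}
\end{gather}
\end{subequations}
The complete graph $K_N$ gives the whole packing problem.

\subsection{Contributions}
A \emph{formulation} of $\E(G)$ is a linear system, possibly with auxiliary continuous variables, whose solutions with binary $\boldsymbol\delta$ project onto $\E(G)$. Its \emph{size} is its number of inequalities. It is \emph{ideal} if its continuous relaxation is a polytope whose extreme points all have binary $\boldsymbol\delta$. The relaxation then projects onto $\conv\E(G)$, and our lower bounds use only this property. The refined unary theorem of~\cite{FH} concerns $G=K_2$. We prove the following.
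\begin{itemize}
\item The refined unary formulation is not ideal for three objects, but it has an ideal strengthening with only 24 auxiliary variables. The construction extends to four objects and to the two-bit encoding of three objects. It never copies the centers.
\item If $G$ consists of all pairs that meet a set of $\tau$ objects, there is an ideal formulation of size $N^{O(\tau)}$. We prove a matching lower bound $N^{\Omega(\tau)}$ for $\tau\le N^{1-\epsilon}$, with no complexity assumption.
\item A subgraph-closed family of conflict graphs has ideal formulations of polynomial size if and only if its paths have bounded length.
\end{itemize}

\subsection{Outline}
Section~\ref{sec:emb} presents the formulations and states the theorems. Section~\ref{sec:tools} develops two general tools, which Section~\ref{sec:proofs} uses in the proofs. Section~\ref{sec:concl} lists open questions. The appendix recovers the two-object theorem as a special case.

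\section{MBLP Embeddings for More than Two Objects}\label{sec:emb}

\subsection{Unary Embeddings}
We start from the formulation of~\cite{FH,HDV}.

\medskip\noindent\textbf{The Refined Unary Formulation (RU).} For each pair $\{k,l\}=\{i,j\}$ and each direction $s$, impose \eqref{E:c} and
\begin{gather}
c_{ls}\ge\LB_{ls}+(\LB_{ks}+\PM_{kls}-\LB_{ls})\delta_{kls},\tag{RU.a}\label{RU:a}\\
c_{ks}\le\UB_{ks}+(\UB_{ls}-\PM_{kls}-\UB_{ks})\delta_{kls},\tag{RU.b}\\
c_{ks}-c_{ls}\le\PM_{lks}-(\PM_{lks}+\PM_{kls})\delta_{kls}+(\UB_{ks}-\PM_{lks}-\LB_{ls})\delta_{lks},\tag{RU.c}\label{RU:c}\\
\delta_{ijs}+\delta_{jis}\le1,\qquad \delta_{kls}\in\{0,1\}.\tag{RU.d}
\end{gather}
For clearance data its feasible set is $\E(K_N)$. Theorem~2 of~\cite{FH} states that RU is ideal for $N=2$ if $\PM_{kls}<\UB_{ls}-\LB_{ks}$ for all $(k,l,s)$. A third object destroys this property.

\begin{theorem}\label{thm:not}
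RU is not ideal for three objects, even with the sequence-pair inequalities $\delta_{kls}+\delta_{lms}-\delta_{kms}\le1$.
\end{theorem}
\begin{proof}
Take three unit squares in a $4\times4$ region. Stack them along $y$, with the corresponding binary indicators. Along $x$, put $\ell_k=\frac12$ and $\delta_{klx}=\frac12$ for all $k\ne l$. On each pair this is the midpoint of the feasible points with $(\ell_k,\ell_l)=(0,1)$ and $(1,0)$, so it lies in the relaxation. It also satisfies the sequence-pair inequalities.

Since $\delta_{klx}+\delta_{lkx}=1$, a convex combination of feasible points giving this point could use only packings in which all three squares are separated along $x$. Those have $\ell_1+\ell_2+\ell_3\ge3$, while our sum is $\frac32$.
\end{proof}

To repair this, we record how the objects are ordered in each direction. A \emph{pattern} is a set $\pi$ of ordered pairs of distinct objects. Let $\sep(\pi)$ be the set of unordered pairs that occur in $\pi$, and let $\ov(\pi)$ be the set of remaining pairs. Let $Q^\pi_s$ be the set of vectors $\mathbf c_s=(c_{ks})_k$ that satisfy \eqref{E:a} and \eqref{E:b} in direction $s$ when $\delta_{kls}=1$ exactly for $(k,l)\in\pi$. Write $\Pi_s=\{\pi:Q_s^\pi\ne\emptyset\}$.

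Add a dummy index $0$ with $c_{0s}=0$. For $\pi\in\Pi_s$ and $u,v\in\{0,\dots,N\}$, define
\[
D^\pi_s(u,v)=\max\{c_{vs}-c_{us}:\mathbf c_s\in Q^\pi_s\}.
\]
By linear programming duality, this is the distance from $u$ to $v$ in the network with the following arcs:
\begin{itemize}
\item $0\to k$ of length $\UB_{ks}$, and $k\to0$ of length $-\LB_{ks}$;
\item $l\to k$ of length $-\PM_{kls}$ if $(k,l)\in\pi$, and $k\to l$ of length $\PM_{kls}$ otherwise.
\end{itemize}
A pattern lies in $\Pi_s$ exactly when this network has no negative cycle. We also put
\[
D^\pi_s(uu',vv')=\min\big\{D^\pi_s(u,v)+D^\pi_s(u',v'),\ D^\pi_s(u,v')+D^\pi_s(u',v)\big\}.
\]

\medskip\noindent\textbf{The Three-Object Formulation (RU-3).} With $\boldsymbol\delta$ binary and $s\in\{x,y\}$, impose
\begin{gather}
c_{vs}-c_{us}\le\sum_{\pi\in\Pi_s}D_s^\pi(u,v)\,\lambda_{\pi s},\tag{RU-3.a}\label{T:a}\\
c_{vs}+c_{v's}-c_{us}-c_{u's}\le\sum_{\pi\in\Pi_s}D_s^\pi(uu',vv')\,\lambda_{\pi s},\tag{RU-3.b}\label{T:b}\\
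\lambda_{\pi s}\ge0,\qquad\sum_{\pi\in\Pi_s}\lambda_{\pi s}=1,\qquad
\sum_{\pi\in\Pi_s:\,(k,l)\in\pi}\lambda_{\pi s}=\delta_{kls},\tag{RU-3.c}\label{T:c}\\
\sum_{\pi\in\Pi_x:\,\ov(\pi)\in\mathcal U}\lambda_{\pi x}\ \le\sum_{\rho\in\Pi_y:\,\sep(\rho)\in\mathcal U}\lambda_{\rho y}.\tag{RU-3.d}\label{T:d}
\end{gather}
Constraint \eqref{T:a} ranges over the 12 ordered pairs from $\{0,1,2,3\}$. Constraint \eqref{T:b} ranges over the 6 ordered splittings of this set into $\{u,u'\}$ and $\{v,v'\}$. In \eqref{T:d}, $\mathcal U$ ranges over the families of subsets of $\{12,13,23\}$ that are closed under taking supersets. There are 18 such families besides the empty and the full one, which give trivial constraints.

\begin{theorem}\label{thm:three}
For all data, RU-3 is an ideal formulation of $\E(K_3)$. For clearance data it can be written with at most 24 auxiliary variables and 92 constraints.
\end{theorem}

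The proof is in Section~\ref{sec:three}. For comparison, three unit squares in a large region give 240 nonempty terms, so the formulation of Balas has $240\cdot7=1680$ auxiliary variables. In a larger instance, RU-3 can be added to RU on any selection of triples.

\begin{remark}
The four-term inequalities \eqref{T:b} have no counterpart in RU, and they cannot be dropped. In the instance of Theorem~\ref{thm:not}, give weight $\frac12$ to each of the horizontal orders $1,2,3$ and $3,2,1$. Then \eqref{T:a} reads $1\le\ell_k\le2$ and $|\ell_k-\ell_l|\le\frac12$, which allows $\boldsymbol\ell=(2,\frac32,2)$. But $\ell_1+\ell_3-\ell_2\le2$ in both orders.
\end{remark}

\noindent\textbf{The Four-Object Formulation (RU-4).} Keep \eqref{T:c}. Replace \eqref{T:a} and \eqref{T:b} by
\[
\mathbf r^\top\mathbf c_s\le\sum_{\pi\in\Pi_s}\max\{\mathbf r^\top\mathbf c':\mathbf c'\in Q_s^\pi\}\,\lambda_{\pi s}
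\]
for the 90 vectors $\mathbf r\in\mathbb R^{\{0,\dots,4\}}$ obtained by permuting $(1,-1,0,0,0)$, $(1,1,-1,-1,0)$, and $\pm(1,1,1,-1,-2)$. Replace \eqref{T:d} by a nonnegative flow on the 192 arcs $B\to B\cup\{e\}$, $e\notin B$, between subsets of the six pairs. The net outflow at $B$ must equal
\[
\sum_{\ov(\pi)=B}\lambda_{\pi x}-\sum_{\sep(\rho)=B}\lambda_{\rho y}.
\]

\begin{theorem}\label{thm:four}
For all data, RU-4 is an ideal formulation of $\E(K_4)$. For clearance data it has at most 630 auxiliary variables.
\end{theorem}

\subsection{Binary Embeddings}
The formulation SB-M of~\cite{FH} gives each pair $i<j$ two bits $(\delta_{ij},\delta_{ji})$. Their four values select one of the four possible precedences. For three objects, the sequence-pair inequalities
\[
0\le\delta_{12}+\delta_{23}-\delta_{13}\le1,\qquad 0\le\delta_{21}+\delta_{32}-\delta_{31}\le1
\]
leave 36 codes $\omega\in\{0,1\}^6$. Let $Q_s^\omega$ be defined by \eqref{E:a} and the precedences along $s$ that $\omega$ selects. Discard $\omega$ if $Q_x^\omega$ or $Q_y^\omega$ is empty.

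\medskip\noindent\textbf{The Three-Object Binary Formulation (SB-3).} Take $\lambda_\omega\ge0$ with $\sum_\omega\lambda_\omega=1$ and $\boldsymbol\delta=\sum_\omega\lambda_\omega\omega$ binary. Impose \eqref{T:a} and \eqref{T:b} in both directions, with $Q_s^\omega$ and $\lambda_\omega$ in place of $Q_s^\pi$ and $\lambda_{\pi s}$.

\begin{theorem}\label{thm:binary}
For all data, SB-3 is an ideal formulation of $\bigcup_\omega Q_x^\omega\times Q_y^\omega\times\{\omega\}$.
\end{theorem}

Theorems~\ref{thm:four} and~\ref{thm:binary} are also proved in Section~\ref{sec:three}. Table~\ref{tab:sizes} compares the formulations.

\begin{table}[ht]\centering
\caption{Sizes of the ideal formulations for clearance data.}\label{tab:sizes}
\begin{tabular}{|l||c|c|c|c|}\hline
Formulation & Objects & Binary variables & Auxiliary variables & Inequalities on $\mathbf c$\\\hline
RU \cite{FH,HDV} & 2 & 4 & 0 & 12\\
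SB-M \cite{FH} & 2 & 2 & 1 & 12\\\hline
RU-3 & 3 & 12 & $\le24$ & 36\\
SB-3 & 3 & 6 & $\le36$ & 36\\
RU-4 & 4 & 24 & $\le630$ & 180\\\hline
\end{tabular}
\end{table}

\subsection{Embeddings with Many Objects}
Call the objects $1,\dots,\tau$ the \emph{core}; they might be the largest objects of an instance. Let $G_{N,\tau}$ consist of all pairs that meet the core. Thus $G_{2,1}=K_2$ and $G_{N,N}=K_N$. Already for $\tau=1$, the disjunction can have $8^{N-1}$ nonempty terms.

\begin{theorem}\label{thm:core}
Let $N\ge2$ and $1\le\tau\le N$.
\begin{enumerate}
\item[(i)] For all data, $\E(G_{N,\tau})$ has an ideal formulation of size $N^{O(\tau)}$.
\item[(ii)] Let $m,q$ be integers with $1\le m\le\tau$, $q\ge3$, and $2mq^2\le N$. There is an instance with zero clearances for which every ideal formulation of $\E(G_{N,\tau})$ has size at least $(q/2)^{m/2}-1$.
\end{enumerate}
\end{theorem}

Take $m=\tau$ and $q=\lfloor\sqrt{N/(2\tau)}\rfloor$. For fixed $\epsilon>0$, the optimal worst-case size is then $N^{\Theta(\tau)}$ throughout the range $\tau\le N^{1-\epsilon}$. Taking $q=3$ and $m=\lfloor N/18\rfloor$ gives a lower bound of $2^{\Omega(N)}$ for the whole packing problem.

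For general conflict graphs, the obstruction to small formulations is a long path.

\begin{theorem}\label{thm:path}
Let $G$ have $N$ vertices, and let its longest path have $p\ge2$ vertices.
\begin{enumerate}
\item[(i)] For all data, $\E(G)$ has an ideal formulation of size $N^{O(p^2)}$.
\item[(ii)] There is an instance with zero clearances for which every ideal formulation of $\E(G)$ has size $2^{\Omega(p/\log p)}$.
\end{enumerate}
Consequently, a family of graphs closed under taking subgraphs has polynomial-size ideal formulations for all data if and only if some path does not belong to it.
\end{theorem}

The upper bounds are proved in Section~\ref{sec:upper}. They also bound the number of variables and the number of arithmetic operations needed to build the formulations. The lower bounds are proved in Sections~\ref{sec:lowercore} and~\ref{sec:lowerpath}.

\section{Two General Tools}\label{sec:tools}

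\subsection{Sums of Difference Polytopes}
Let $V=\{0,\dots,n\}$. A \emph{difference polytope} is a nonempty bounded set $Q\subseteq\mathbb R^V$ defined by $c_0=0$ and inequalities of the form $c_v-c_u\le b$. Write $r(S)=\sum_{v\in S}r_v$ and $h_Q(\mathbf r)=\max_{\mathbf c\in Q}\mathbf r^\top\mathbf c$. Since $c_0=0$, we need only consider vectors $\mathbf r$ with $r(V)=0$.

The hyperplanes $r(S)=0$, for $\emptyset\ne S\subsetneq V$, form the \emph{resonance arrangement}. They cut the space $r(V)=0$ into closed pointed cones, called chambers. Let $\mathcal R_n$ contain one generator of each extreme ray of these chambers.

\begin{lemma}\label{lem:sum}
For finitely many difference polytopes $Q^\pi$ and weights $\lambda_\pi\ge0$,
\[
\sum_\pi\lambda_\pi Q^\pi=\Big\{\mathbf c:\ c_0=0,\quad \mathbf r^\top\mathbf c\le\sum_\pi\lambda_\pi h_{Q^\pi}(\mathbf r)\ \ \forall\,\mathbf r\in\mathcal R_n\Big\}.
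\]
\end{lemma}
\begin{proof}
The constraints that are tight along an edge of a difference polytope $Q$ form a graph on $V$ with exactly two components. The edge is therefore parallel to the indicator vector of the component that avoids $0$.

A vertex maximizes $\mathbf r^\top\mathbf c$ exactly when no incident edge improves the objective. This depends only on the signs of the sums $r(S)$. So a vertex that is optimal for one interior point of a chamber is optimal on the whole chamber, and $h_Q$ is linear there.

The support function $\sum_\pi\lambda_\pi h_{Q^\pi}$ of the left-hand side is thus linear on every chamber. Hence each of its supporting inequalities is a nonnegative combination of those for $\mathbf r\in\mathcal R_n$.
\end{proof}

\begin{lemma}\label{lem:rays}
Let $n\le4$ and $\mathbf r\in\mathcal R_n$. Up to order and positive scaling, the nonzero entries of $\mathbf r$ are $(1,-1)$, $(1,1,-1,-1)$, or $\pm(1,1,1,-1,-2)$.
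\end{lemma}
\begin{proof}
Let $U$ be the support of $\mathbf r$. Since $\mathbf r$ spans an extreme ray, the equations $r(S)=0$ with $S\subseteq U$ that it satisfies determine it on $U$ up to scaling. If such an $S$ is nonempty and proper, then $S$ and $U\setminus S$ both have at least two elements. As $|U|\le5$, one of them has exactly two. The equations therefore reduce to $r(U)=0$ and equations $r_u=-r_v$.

Join $u,v\in U$ whenever $r_u=-r_v$. Rescaling the components of this graph independently preserves the latter equations. So the graph is either connected or has two components, each with nonzero sum.

If it is connected, all entries on $U$ have the same absolute value, which gives the first two types. Otherwise neither component has two elements, so one is a singleton. Scale the other to have entries $\pm1$. Its sum is not $0$. Its sum is also not $\pm1$, or the singleton would be joined to it. Being connected with at most four elements, it must be $\pm(1,1,1,-1)$.
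\end{proof}

\subsection{A Covering Bound}
Let $\mathbf z\in\{1,\dots,q\}^m$, and let $\mathbf A=(A_1,\dots,A_m)$ be a tuple of subsets of $\{1,\dots,q\}$. A \emph{miss} of $(\mathbf A,\mathbf z)$ is an index $i$ with $z_i\notin A_i$. There are $(q2^{q-1})^m$ pairs with no miss. The next lemma is a large-alphabet form of the unique disjointness bound. Its proof follows the conditioning and direct-sum ideas of~\cite{Raz,BM}.

\begin{lemma}\label{lem:cover}
Suppose a product set $\mathcal A\times\mathcal Z$ contains no pair with exactly one miss. Then it contains at most a fraction $(2/q)^{m/2}$ of all pairs with no miss.
\end{lemma}
\begin{proof}
Let $X$ be the set of pairs in $\mathcal A\times\mathcal Z$ with no miss. Assume $X\neq\emptyset$ and draw $(\mathbf A,\mathbf z)$ uniformly from $X$. Entropies and logarithms are in base two.

Fix $i$, and let $(\mathbf A,\mathbf z),(\mathbf A',\mathbf z')\in X$ satisfy $A_{<i}=A'_{<i}$ and $z_{>i}=z'_{>i}$. The pair $(\mathbf A,\mathbf z')$ lies in the product set and has no miss outside $i$, so $z_i'\in A_i$. Thus, if $S$ is the set of values that $z_i$ takes for a given $(A_{<i},z_{>i})$, then every possible $A_i$ contains $S$. Since $\log|S|+q-|S|\le q-1$,
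\[
H(z_i\mid A_{<i},z_{>i})+H(A_i\mid A_{<i},z_{>i})\le q-1.
\]
Sum over $i$. By the chain rule, and because conditioning does not increase entropy, $H(\mathbf z\mid\mathbf A)+H(\mathbf A\mid\mathbf z)\le m(q-1)$. Therefore
\[
2\log|X|=H(\mathbf z\mid\mathbf A)+H(\mathbf A\mid\mathbf z)+H(\mathbf A)+H(\mathbf z)\le m(2q-1+\log q).
\]
This says $|X|\le(2^{q-1}\sqrt{2q})^m$, as claimed.
\end{proof}

\section{Analytic Proofs}\label{sec:proofs}

\subsection{RU-3, RU-4, and SB-3 are Ideal (Proofs of Theorems~\ref{thm:three}--\ref{thm:binary})}\label{sec:three}
Call $(\pi,\rho)\in\Pi_x\times\Pi_y$ \emph{compatible} if $\ov(\pi)\subseteq\sep(\rho)$. This is condition \eqref{E:c}. A \emph{pure} point consists of a compatible pair $(\pi,\rho)$, its indicators $\boldsymbol\delta$, weights $\lambda_{\pi x}=\lambda_{\rho y}=1$ with all others zero, and centers in $Q^\pi_x\times Q^\rho_y$. The pure points project exactly onto $\E(K_N)$.

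\begin{proof}[Proof of Theorem~\ref{thm:three}]
Pure points satisfy RU-3. We show that every point of the relaxation is a convex combination of pure points.

By duality, the maximum of $c_{vs}+c_{v's}-c_{us}-c_{u's}$ over $Q_s^\pi$ is the least cost of a flow with unit supplies at $u,u'$ and unit demands at $v,v'$. Some optimal flow consists of two shortest paths, so this maximum is $D^\pi_s(uu',vv')$. By Lemmas~\ref{lem:sum} and~\ref{lem:rays}, constraints \eqref{T:a} and \eqref{T:b} therefore give
\[
\mathbf c_s=\sum_{\pi\in\Pi_s}\lambda_{\pi s}\,\mathbf c_s^\pi\qquad\text{for some }\mathbf c_s^\pi\in Q_s^\pi.
\]

Next we couple the two directions, as in the finite case of Strassen's theorem~\cite{Str}. Given $X\subseteq\Pi_x$, let $\mathcal U$ consist of all supersets of the sets $\ov(\pi)$ with $\pi\in X$. The patterns $\rho$ compatible with some member of $X$ are those with $\sep(\rho)\in\mathcal U$. By \eqref{T:d}, their total weight is at least that of $X$. The max-flow min-cut theorem now gives a probability distribution $\mu$ on compatible pairs with marginals $\boldsymbol\lambda_x$ and $\boldsymbol\lambda_y$. Our point is the $\mu$-average of the pure points with centers $(\mathbf c_x^\pi,\mathbf c_y^\rho)$.

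It follows that all extreme points are pure. If $\boldsymbol\delta$ is binary, all pure points in the average share it, so the point itself is pure. Hence RU-3 is an ideal formulation.

For clearance data, the last inequality in \eqref{eq:data} and \eqref{E:b} force each pattern in $\Pi_s$ to be a strict partial order. There are 19 of these on three objects. The seven equations in \eqref{T:c} eliminate the weights of the empty order and of the six orders with one pair. Each direction is left with at most 12 weights, 18 inequalities on $\mathbf c_s$, and one constraint per order. That constraint says the weight is nonnegative, or zero if the order is not in $\Pi_s$. With \eqref{T:d}, the total is at most $2(18+19)+18=92$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
A pure point satisfies RU-4 once we send a unit of flow along a path from $\ov(\pi)$ to $\sep(\rho)$. Conversely, take a point of the relaxation. Lemmas~\ref{lem:sum} and~\ref{lem:rays} decompose its centers as before.

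Add to the flow network a source arc of value $\lambda_{\pi x}$ into $\ov(\pi)$ for each $\pi$, and a sink arc of value $\lambda_{\rho y}$ out of $\sep(\rho)$ for each $\rho$. The result is an acyclic unit flow, hence a convex combination of paths. Each path determines a compatible pair, and we conclude as above. There are 219 strict partial orders on four objects, and $2\cdot219+192=630$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
As above, the inequalities hold exactly when $\mathbf c_s=\sum_\omega\lambda_\omega\mathbf c_s^\omega$ with $\mathbf c_s^\omega\in Q_s^\omega$. Both directions use the same weights. The relaxation is therefore the convex hull of its points with a single weight equal to one. A binary $\boldsymbol\delta$ forces such a weight.
\end{proof}

\subsection{Small Ideal Formulations (Proofs of Theorems~\ref{thm:core}(i) and~\ref{thm:path}(i))}\label{sec:upper}
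We first bound the number of relevant placements, in the spirit of normal patterns for cutting problems~\cite{CW}. We then use the standard linear program for tree-structured problems; see, for example,~\cite{BMu}.

For fixed $\boldsymbol\delta$, the feasible centers form a polytope. Call a vertex of any such polytope an \emph{anchored placement}. At a vertex, in each direction, every object is linked to a tight bound by tight constraints from \eqref{E:b}. Otherwise the objects without such a link could be shifted both ways.

We can thus give each object $k$ a \emph{support} in direction $s$, so that following supports always leads to a bound. A support is either a bound equal to $c_{ks}$, or a neighbor $l$ together with a valid equation $c_{ks}-c_{ls}=\PM_{lks}$ or $c_{ks}-c_{ls}=-\PM_{kls}$. There are at most $2N$ possibilities for each support.

Choose a rooted forest on the objects such that every edge of $G$ joins an object to one of its ancestors. For each $k$, we build a list $\mathcal L_k$ of placements of $k$ and its ancestors that contains the restriction of every anchored placement.
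\begin{itemize}
\item For $G_{N,\tau}$, arrange the core in a chain and make all other objects children of its last member. Objects outside the core are pairwise nonadjacent. So from any object, at most two supports lead to a bound or a core object. The centers of $k$ and the core are therefore determined by at most $2(\tau+1)$ supports per direction. Enumerating these gives $|\mathcal L_k|\le(2N)^{4(\tau+1)}$.
\item For general $G$, take a depth-first search forest. An object and its ancestors form a path of $G$, so there are at most $p$ of them. Each reaches a bound through at most $p$ supports. Enumerating these gives $|\mathcal L_k|\le(2N)^{2p^2}$.
\end{itemize}
Working down from the roots, discard placements that violate \eqref{E:a} or whose restriction is not in the parent's list.

Introduce $\mu_{kf}\ge0$ for $f\in\mathcal L_k$. For each edge from $k$ to an ancestor $l$, introduce $\nu_{klf\omega}\ge0$ for every value $\omega\in\{0,1\}^4$ of its indicator vector $\boldsymbol\delta_{kl}$ that satisfies \eqref{E:b} and \eqref{E:c} at $f$. Write $k^-$ for the parent of $k$, and $f_k$ for the center of $k$ under $f$. Impose
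\begin{gather*}
\sum_{f}\mu_{kf}=1\quad(k\text{ a root}),\qquad
\sum_{f'\in\mathcal L_k\text{ extending }f}\mu_{kf'}=\mu_{k^-f}\quad(f\in\mathcal L_{k^-}),\\
\sum_\omega\nu_{klf\omega}=\mu_{kf},\qquad
(c_{kx},c_{ky})=\sum_f f_k\,\mu_{kf},\qquad
\boldsymbol\delta_{kl}=\sum_{f,\omega}\omega\,\nu_{klf\omega}.
\end{gather*}
This system has size $O(N\sum_k|\mathcal L_k|)$, which gives both bounds.

Given a solution, sample a placement from the roots down. Start from the distribution $\mu_k$ at each root, and extend $f$ to $f'$ with probability $\mu_{kf'}/\mu_{k^-f}$. Then choose $\omega$ on each edge with probability $\nu_{klf\omega}/\mu_{kf}$. Every outcome is a solution with binary $\mu,\nu$ and with $(\mathbf c,\boldsymbol\delta)\in\E(G)$. The mean outcome is the given solution, so all extreme points have binary $\boldsymbol\delta$.

If the given $\boldsymbol\delta$ is binary, all outcomes share it, and their mean lies in $\E(G)$ by convexity. Conversely, each point of $\E(G)$ is a convex combination of anchored placements with the same $\boldsymbol\delta$, and each of those extends to a solution. \qed

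\subsection{The Exponent is Optimal (Proof of Theorem~\ref{thm:core}(ii))}\label{sec:lowercore}
Suppose a polytope is the projection of a polyhedron with $M$ inequalities. Then so are its faces and their linear images. Moreover, any matrix of slacks of valid inequalities at points of the polytope is a sum of at most $M+1$ nonnegative rank-one matrices (see~\cite{Yan} and~\cite[Fact~2]{GJW}).

In this subsection and the next, all objects have height $1$ and $W_y=N$. Any horizontal arrangement can then be completed to a point of $\E(G)$ by stacking the objects vertically.

\emph{The instance.} Let $W_x=2^{q+2}$, and let the core objects $1,\dots,m$ have width $1$. We measure their positions with other objects, called \emph{probes}.
\begin{itemize}
\item For each $1\le a\le q$ and each threshold $t=2^a\pm\frac14$, there is a wall probe of width $t$.
\item For each $i\le m$, each $1\le a<b\le q$, and each threshold $t=2^b-2^a\pm\frac34$, there is a probe of width $t-1>0$ attached to $i$.
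\end{itemize}
This uses $m+2q+mq(q-1)\le2mq^2\le N$ objects. All remaining objects are unit squares.

\emph{The face.} Pass to the face of $\conv\E(G_{N,\tau})$ on which $\ell_o=0$ for every wall probe $o$, and $\delta_{iox}=1$ for every probe $o$ attached to $i$. There $\ell_o\ge\ell_i+1$ is valid for the attached probes, and we pass to the face on which equality holds.

Consider a point of $\E(G_{N,\tau})$ on this face, and let $j\le m$. By \eqref{E:b}, the indicator $\delta_{ojx}$ of a wall probe compares $\ell_j$ with its threshold. For a probe attached to $i\ne j$, it compares $\ell_j-\ell_i$ with its threshold.

Let $\xi_{ja}$ be the indicator for threshold $2^a-\frac14$ minus the indicator for threshold $2^a+\frac14$. Then $\xi_{ja}\in\{0,1\}$, and
\[
|\ell_j-2^a|<\tfrac14\ \Rightarrow\ \xi_{ja}=1\ \Rightarrow\ |\ell_j-2^a|\le\tfrac14.
\]
So $\sum_a\xi_{ja}\le1$ is valid. Let $F$ be the face on which equality holds for all $j\le m$. Each point of $\E(G_{N,\tau})\cap F$ has a label vector $\mathbf z\in\{1,\dots,q\}^m$, defined by $|\ell_j-2^{z_j}|\le\frac14$. In bracket notation, $\xi_{ja}=[z_j=a]$. Every label vector occurs, because all probes fit in the region when $\ell_j=2^{z_j}$.

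\emph{Products of labels are linear on $F$.} Let $i\ne j$ and $a<b$. The difference $\ell_j-\ell_i$ is within $\frac12$ of the even integer $2^{z_j}-2^{z_i}$. Consider the two probes attached to $i$ with thresholds $2^b-2^a\mp\frac34$. The difference of their indicators is $1$ if $2^{z_j}-2^{z_i}=2^b-2^a$, and $0$ otherwise. A positive difference of two powers of two determines both powers, so this difference of indicators equals $[z_i=a,\,z_j=b]$.

Exchanging $i$ and $j$ covers $a>b$. Finally,
\[
[z_i=z_j=a]=\xi_{ia}-\sum_{b\ne a}[z_i=a,\,z_j=b].
\]

\emph{The bound.} For every tuple $\mathbf A$, the quantity
\[
\Big(1-\sum_{i=1}^m[z_i\notin A_i]\Big)^2
\]
is therefore an affine function of $\boldsymbol\delta$ on $\E(G_{N,\tau})\cap F$. It is nonnegative, so it is the slack of a valid inequality for $F$. Choose one point for each $\mathbf z$. The resulting slack matrix is $1$ on pairs $(\mathbf A,\mathbf z)$ with no miss and $0$ on pairs with one miss.

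An ideal formulation of size $M$ writes this matrix as a sum of at most $M+1$ nonnegative rank-one matrices. Their supports are product sets that avoid the pairs with one miss and cover the pairs with none. Lemma~\ref{lem:cover} gives $M+1\ge(q/2)^{m/2}$. \qed

\subsection{Long Paths Force Large Formulations (Proof of Theorem~\ref{thm:path}(ii))}\label{sec:lowerpath}
We first embed an arbitrary knapsack polytope
\[
K=\conv\Big\{\mathbf z\in\{0,1\}^n:\sum_t\alpha_tz_t\le\beta\Big\},
\]
where $\alpha_t,\beta>0$ and $2n+2\le p$. Let $\alpha^*=\max_t\alpha_t$, and take a path $j_0,i_1,j_1,\dots,i_n,j_n,i_{n+1}$ in $G$. For $1\le t\le n$, give $i_t$ and $j_t$ width $\alpha_t/2$. Give every other object width $\alpha^*$, and let $W_x=2\alpha^*+\beta$.

Consider the face on which $\delta_{j_ti_{t+1}x}=1$ for $0\le t\le n$ and $\delta_{j_ti_tx}=0$ for $1\le t\le n$. Put $z_t=\delta_{i_tj_tx}$. At a point of $\E(G)$ on this face, \eqref{E:b} places the right edge of $j_t$ at or beyond $\ell_{i_t}+\alpha_tz_t$. Hence
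\[
\ell_{i_{t+1}}\ge\ell_{i_t}+\alpha_tz_t.
\]
Since $\ell_{i_1}\ge\alpha^*$ and $\ell_{i_{n+1}}\le\alpha^*+\beta$, we get $\mathbf z\in K$.

Conversely, let $\mathbf z\in K$ be binary. Set $\ell_{i_t}=\alpha^*+\sum_{t'<t}\alpha_{t'}z_{t'}$, and put the right edge of $j_t$ at $\ell_{i_{t+1}}$. These objects fit in the region, and the prescribed indicators satisfy \eqref{E:b}. Place the other objects anywhere horizontally, stack all objects vertically, and set each remaining indicator to $1$ exactly when its precedence holds. So the face projects onto $K$.

G\"o\"os, Jain, and Watson~\cite[Theorem~1 and the remark after it]{GJW} give bounded-degree graphs $H$ on $n'$ vertices whose stable set polytopes are not projections of polyhedra with fewer than $2^{\Omega(n'/\log n')}$ inequalities. We transfer this to knapsacks by the usual reduction, as in~\cite{PV}.

Delete the isolated vertices of $H$ and number its edges $e=1,2,\dots$. Take an item of weight $4^e$ for each edge and an item of weight $\sum_{e\ni v}4^e$ for each vertex $v$. Let $\beta=\sum_e4^e$. No carries occur in base four. So a selection weighs exactly $\beta$ if and only if, for each edge $e=uv$, it contains exactly one of $e,u,v$. This face of $K$ projects onto the stable set polytope. There are $O(n')$ items, so we may take $n'=\Theta(p)$. \qed

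\section{Conclusions}\label{sec:concl}
The refined unary encoding has small ideal formulations well beyond a single pair. Three objects need only 24 auxiliary variables and one new type of inequality on the centers. The non-overlap conditions of $\tau$ objects with all others can be convexified jointly at size $N^{O(\tau)}$, which is optimal for $\tau\le N^{1-\epsilon}$. Within subgraph-closed families, long paths are the only obstacle to polynomial size.

Several questions remain. For the complete graph our bounds are $2^{\Omega(N)}$ and $2^{O(N\log N)}$, and we have not closed this gap. We do not know whether the exponent $O(p^2)$ in Theorem~\ref{thm:path} can be lowered to $O(p)$. We have also not listed the facets of $\conv\E(K_3)$ in the original variables. Finally, we ran no experiments, so the effect of RU-3 and SB-3 on solution times is untested.

\appendix
\section{The Two-Object Case}
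For two objects, the proof of Theorem~\ref{thm:three} shows that \eqref{T:a}, \eqref{T:c}, and \eqref{T:d} form an ideal formulation. We check that this formulation is RU for clearance data with $\PM_{kls}\le\UB_{ls}-\LB_{ks}$ for all $(k,l,s)$. We omit the subscript $s$.

By \eqref{eq:data}, the polytope $Q^{\{(k,l)\}}$ is the nonempty, possibly degenerate, triangle
\[
c_k\ge\LB_k,\qquad c_l\le\UB_l,\qquad c_l-c_k\ge\PM_{kl}.
\]
The polytope $Q^\emptyset$ contains $(\LB_1,\LB_2)$, $(\UB_1,\UB_2)$, and the points of both triangles at which the precedence is tight. This gives the following values.
\[
\begin{array}{c|ccc}
 & \pi=\emptyset & \pi=\{(k,l)\} & \pi=\{(l,k)\}\\\hline
\min c_l & \LB_l & \LB_k+\PM_{kl} & \LB_l\\
\max c_k & \UB_k & \UB_l-\PM_{kl} & \UB_k\\
\max (c_k-c_l) & \PM_{lk} & -\PM_{kl} & \UB_k-\LB_l
\end{array}
\]
By \eqref{T:c}, the three weights are $1-\delta_{kl}-\delta_{lk}$, $\delta_{kl}$, and $\delta_{lk}$. Substituting them in \eqref{T:a} gives \eqref{RU:a}--\eqref{RU:c}. Their nonnegativity is the relaxation of (RU.d), and \eqref{T:d} becomes \eqref{E:c}. This recovers Theorem~2 of~\cite{FH} without numerical tolerances and with a weak inequality in its hypothesis. In this planar case, the description in each direction can also be derived from~\cite{QL}.

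\end{document}
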